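# Finite-time estimation for nonlinear time-varying uncertain systems under multiharmonic disturbance: identifiability in place of minimum phase and excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies single-input single-output plants in which unknown time-varying parameters multiply the unmeasured state and a known continuous function of the output and time. A multiharmonic disturbance enters with the input. The generator of the parameters and a bound on the number of harmonics are known. A finite-dimensional observer is built from the input and output alone, for any relative degree and any zeros, without bounds on the unknowns. In the absence of noise, it reconstructs each of the state, the parameters and the disturbance in finite time whenever the data since its last restart determine that signal. This condition is necessary for any estimator that uses these data. There are finitely many restarts, and none if the swapping lemma applies or a bound on the unknowns is available. For a minimal nonresonant plant whose regressor is the state, the condition is proved for every input and almost all initial states, parameters and disturbances, and the convergence time can then be prescribed. Under additional Lipschitz, boundedness and rank conditions, the errors on bounded time intervals are at most linear in the noise amplitude.

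**Keywords:** unknown input observer, identifiability, finite-time estimation, non-minimum-phase plant

## 1. Introduction

A feedback law usually needs more variables than the sensors provide, and an observer has to supply the rest. This is difficult when unknown parameters multiply the missing variables, since an estimate of either factor appears to require the other.

Identification-based observers reduce the task to a regression with constant unknowns [2, 3]. Pyrkin et al. [4] allow time-varying parameters and an unknown disturbance generator, but their parameters multiply only measured signals. Glushchenko and Lastochkin [5] recover the physical state of time-invariant plants whose disturbance has full relative degree. Both designs need an exciting regressor. For a linear regression, interval excitation is equivalent to identifiability [6]. Once products of unknowns are treated as independent parameters, however, excitation can fail for an identifiable plant [5].

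Other methods admit regressors that depend on the state. Substituting estimated states gives regional ultimate boundedness [7]. Sliding mode differentiators [8, 9] can be combined with least squares [10], but they need a bound on the uncertainty and do not recover the zero dynamics. The existence theory of [11] covers distinguishable smooth systems on bounded sets, through a transformation that generally has no closed form.

The closest work is that of Margun, Bui, Bobtsov and Efimov [1]. Their Theorem 3 gives the parameters and the disturbance in finite time and the state asymptotically. It rests on three conditions:

- a Hurwitz unknown input observer, which forces the plant to be minimum phase;
- an algebraic identity between the observer gains;
- two determinants of extended regressors that are not square integrable.

Their regression is derived for a regressor equal to the state, with an extension to an affine output factor that handles the first output derivative.

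We consider the same plants and remove all three conditions. The observer stores one Gram matrix, which describes exactly the trajectories that agree with the data. Identifiability from the data since the last restart is therefore necessary and sufficient for finite-time reconstruction, of the state as well as of the other unknowns (Theorem 3). We also prove identifiability in three classes specified by conditions that can be checked before the experiment (Proposition 2), and we bound the effect of noise on finite horizons (Proposition 3). The cost is a polynomial minimization and, when swapping does not apply, a sliding mode block. Proposition 1 shows that regressions formed by linear filters cannot cover the whole class.

Section 2 states the problem. Section 3 eliminates the output derivatives. Section 4 constructs the estimates and proves the main result, and Section 5 gives examples.

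## 2. Problem Statement

Consider the plant
$$\dot x=Ax+B\,[\,u+\alpha(y,t)\,x^T\theta(t)+f(t)\,],\qquad y=Cx, \tag{1}$$
where $x\in\mathbb R^n$ is unmeasured, the scalars $u$ and $y$ are measured, and $A,B,C$ are known. The input is continuous and the solution exists for all $t\ge0$. The relative degree is $r$, so $CA^jB=0$ for $j<r-1$ and $\beta=CA^{r-1}B\ne0$.

The assumptions are as follows.

1. The disturbance $f$ is a sum of at most $q$ harmonics with unknown amplitudes, frequencies and phases. The number $q$ is known.
2. The parameters are $\theta(t)=He^{\Gamma t}\xi$, where $H,\Gamma$ are known and $\xi\in\mathbb R^m$ is unknown. Without loss of generality, $(\Gamma,H)$ is observable.
3. The function $\alpha:\mathbb R^2\to\mathbb R$ is known and continuous.

We write $p=d/dt$ and $\Omega(t)=\alpha(y(t),t)He^{\Gamma t}$. The matrix $\Omega$ is measured.

A triple $(x',\theta',f')$ is *compatible* on an interval $I$ if it satisfies Assumptions 1 and 2 and solves (1) on $I$ with the same $u$ and $y$. One of the signals $x,\theta,f$ is *identifiable* on $I$ if it is the same in all compatible triples.

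The goal is to reconstruct every identifiable signal exactly in finite time. Measurements are noise-free except in Proposition 3.

## 3. Unknown Input Observer

Let $Y=(y,\dot y,\dots,y^{(r-1)})^T$. A constant change of coordinates $x=S_1Y+S_2\zeta$ brings (1) to the normal form [12]
$$\dot\zeta=Z\zeta+Gy,\qquad y^{(r)}=\beta\,[\,Kx+u+x^T\Omega\xi+f\,],\qquad K=CA^r/\beta. \tag{2}$$
The eigenvalues of $Z$ are the zeros of the plant. If $r=n$, then $\zeta$ is absent.

Let the observer start at $t_0$, initially $0$, and put $\tau=t-t_0$. With $\dot{\bar\zeta}=Z\bar\zeta+Gy$ and $\bar\zeta(t_0)=0$, we have
$$x=S_1Y+S_2\bar\zeta+E\eta,\qquad E=S_2e^{Z\tau},\qquad \eta=\zeta(t_0). \tag{3}$$
As in [3], we treat the initial condition $\eta$ as a parameter, so $Z$ need not be stable. Substitution of (3) into (2) gives
$$y^{(r)}=h^T\mu+\beta f,\qquad \mu=\begin{bmatrix}1\\ \xi\end{bmatrix}\otimes\begin{bmatrix}1\\ \eta\end{bmatrix}, \tag{4}$$
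where $h$ collects the coefficients of $\beta[Kx+u+x^T\Omega\xi]$ as a polynomial in $(\xi,\eta)$. Through (3), compatible triples correspond exactly to solutions $(\xi,\eta,f)$ of (4) with $f$ as in Assumption 1.

Each entry of $h$ is a measured signal plus terms $c(t)y^{(k)}$ and $c(t)\alpha(y,t)y^{(k)}$, with $1\le k<r$ and known smooth $c$. We seek computable signals $g_j$ such that
$$h=\sum_{j=0}^{r-1}p^jg_j, \tag{5}$$
where $g_j$ is a known $C^j$ function of $(y,t)$ for $j\ge1$.

**Condition (S).** Either $r=1$; or $r=2$ and $\partial\alpha/\partial t$ is continuous; or $\alpha=\alpha(t)$ is of class $C^{r-1}$.

Under (S), representation (5) follows from the swapping identities
$$c\,y^{(k)}=\sum_{j=0}^k(-1)^{k-j}\binom kj p^j[c^{(k-j)}y],\qquad c\,\alpha\dot y=p[c\mathcal A]-\frac{\partial(c\mathcal A)}{\partial t},$$
where $\mathcal A(y,t)=\int_0^y\alpha(s,t)\,ds$. The next statement shows that this method does not extend to every continuous $\alpha$.

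**Proposition 1.** *Let $\alpha(t)$ be continuous and nowhere differentiable. Consider $\ddot y=\theta\alpha\dot y+u$ on $[0,1]$, with constant $\theta$ and $y(0)=\dot y(0)=0$. Let $\mathcal M:C[0,1]^2\to\mathbb R^k$ be bounded and linear. For all but at most $k$ values of $\theta$, a relation $\kappa^T\mathcal M(u,y)=0$ that holds for all inputs at this value also holds for all inputs at every other value.*

*Proof.* Write $\kappa^T\mathcal M=\int u\,d\nu_1+\int y\,d\nu_2$, with measures that depend linearly on $\kappa$. The function $\Lambda(s)=\nu_2([s,1])$ has bounded variation. Define $w$ by $\dot w+\theta\alpha w=\Lambda$, $w(1)=0$. Integration by parts gives
$$\int y\,d\nu_2=\int\dot y\Lambda\,ds=-\int wu\,ds,$$
so the relation means $d\nu_1=w\,ds$. If $w=0$, then $\nu_1=0$ and $\Lambda=0$ almost everywhere, and the relation holds for every $\theta$.

Suppose that $k+1$ distinct values $\theta_i$ admit relations with $w_i\ne0$. The measures $\nu_1$ lie in a space of dimension at most $k$, so there is a shortest nontrivial dependence $\sum c_iw_i=0$. Differentiation yields $\alpha\sum c_i\theta_iw_i=\sum c_i\Lambda_i$ almost everywhere. If the Lipschitz function $\sum c_i\theta_iw_i$ were nonzero somewhere, $\alpha$ would have bounded variation on an interval and would be differentiable at some point. Hence $\sum c_i\theta_iw_i=0$. Eliminating one term between the two dependences gives a shorter one, a contradiction. ∎

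When (S) fails, we take $g_0=h$ and $g_j=0$ for $j\ge1$, and we evaluate $h$ at an estimate of $Y$. This estimate comes from Levant's differentiator applied to $\sigma y$, where $\sigma=(1-e^{-\tau})^r$. Multiplying the output by such a function to remove the initial error is an idea from [13]. With $\lfloor s\rceil^a=|s|^a\operatorname{sign}s$, let
$$\dot z_i=z_{i+1}-k_iL^{\frac{i+1}r}\lfloor z_0-\sigma y\rceil^{\frac{r-1-i}r},\qquad z_i(t_0)=0,\qquad 0\le i<r, \tag{6}$$
where $z_r=0$ and solutions are understood in the Filippov sense. By [8, 9], the gains $k_i$ can be chosen so that the origin of
$$\dot{\tilde z}_i=\tilde z_{i+1}-k_i\lfloor\tilde z_0\rceil^{\frac{r-1-i}r}\quad(i<r-1),\qquad \dot{\tilde z}_{r-1}\in-k_{r-1}\operatorname{sign}\tilde z_0+[-1,1] \tag{7}$$
is globally uniformly finite-time stable. In particular, a solution of (7) that starts at zero stays there.

For a tuning variable $\rho\ge1$, define
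$$\ell(t)=\max_{0\le s\le t}\{1+|A|+|B|(1+|u(s)|+|\Omega(s)|)\},$$
$$N(t)=\Big\lceil\rho^2\ell(t)e^{\rho t\ell(t)}\max_{j<r}|CA^j|\Big\rceil,\qquad L=N\sum_{j=0}^r\binom rj\sup_{\tau\ge0}|\sigma^{(j)}|.$$
Let $\check Y$ have the entries $\sum_{i\le j}\binom ji(1/\sigma)^{(j-i)}z_i$ for $0\le j<r$. Let $\hat Y$ be $\check Y$ with each entry clipped to $[-N,N]$.

Fix a horizon $T\in(0,\infty]$ and introduce the monitor
$$\dot M=\min\{1,\ |z_0-\sigma y|+|\check Y-\hat Y|\},\qquad M(t_0)=0.$$
Whenever $M(t)$ reaches $\min\{T-t,\ 1/(1+t)\}$ at a time $t<T$, we double $\rho$ and restart all filters with $t_0=t$.

**Theorem 1.** *There are finitely many restarts, and none if initially*
$$\rho\ge\rho^*=\max\{1,|x(0)|,|\xi|,\sup|f|\}.$$
*The last start time satisfies $t_0<T$, and $\hat Y(t)=Y(t)$ for all finite $t\in(t_0,T]$.*

*Proof.* Suppose $\rho\ge\rho^*$. On $[0,t]$ we have $|\dot x|\le\rho\ell(t)\max\{1,|x|\}$, so $\max\{1,|x(t)|\}\le\rho e^{\rho t\ell(t)}$. Since $y^{(j)}=CA^jx$ for $j<r$ and $y^{(r)}=CA^{r-1}\dot x$, it follows that $|y^{(j)}|\le N$ for $j\le r$. Thus $|(\sigma y)^{(r)}|\le L$.

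The errors $z_i-(\sigma y)^{(i)}$ vanish at $t_0$. The function $N$ is nondecreasing, left-continuous and integer-valued. On each interval where it is constant, the errors divided by $L$ satisfy (7), so they remain zero. Hence $\hat Y=\check Y=Y$ and $M=0$. No restart occurs once $\rho\ge\rho^*$.

After the last start, $M$ vanishes on $[t_0,T)$ whatever the final value of $\rho$, because $M$ is nondecreasing and the threshold tends to zero. Therefore $z_0=\sigma y$ and no clipping occurs. Equation (6) then gives $\dot z_i=z_{i+1}$ for $i<r-1$, so $z_i=(\sigma y)^{(i)}$ and $\hat Y=Y$. A finite endpoint $T$ is included by left-continuity. ∎

**Remark 1.** If $T<\infty$, or if $y,\dots,y^{(r)}$ are bounded, the same proof works with the constant $N=\rho$. In that case $\rho^*$ is replaced by a bound on these signals.

From now on $t_0$ is the last start time, with $t_0=0$ under (S). In both cases (5) holds between $t_0$ and $T$.

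## 4. Estimation of unknown parameters and state vector

### 4.1. Estimation of unknown parameters

Let $J$ denote integration from $t_0$. Introduce the filters
$$\dot\psi_i=\psi_{i+1}+g_{r-1-i},\qquad \psi_i(t_0)=0\quad(0\le i<r),\qquad \psi_r=0.$$
They satisfy $p^i\psi_0=\psi_i+\sum_{l=1}^ip^{i-l}g_{r-l}$, and in particular $p^r\psi_0=h$. Write the disturbance as
$$f_v=\sum_{i=1}^q(a_i\cos\omega_i\tau+b_i\sin\omega_i\tau),\qquad v=(\omega,a,b)\in\mathbb R^{3q}.$$
Then (4) holds on $[t_0,t]$ if and only if
$$y-\psi_0^T\mu-s(\tau)-\beta J^rf_v=0 \tag{8}$$
there, for some polynomial $s$ of degree less than $r$. Collect $\xi$, $\eta$, the coefficients of $s$, and $v$ in a vector $\pi\in\mathbb R^{m+n+3q}$.

Define
$$D(p)=\prod_{i=1}^q(p^2+\omega_i^2),\qquad \mathcal D=\prod_{i=1}^q(1+\omega_i^2J^2)=\sum_{j=0}^qd_jJ^{2j}.$$
We have $(1+\omega_i^2J^2)(a_i\cos\omega_i\tau+b_i\sin\omega_i\tau)=a_i+b_i\omega_i\tau$. Consequently $\mathcal D[s+\beta J^rf_v]$ is a polynomial in $\tau$ of degree less than $r+2q$, whose coefficients are polynomials in $\pi$. Thus, for every $\pi$,
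$$\mathcal D[\,y-\psi_0^T\mu-s-\beta J^rf_v\,]=\phi^T\kappa(\pi). \tag{9}$$
Here $\kappa$ is a known polynomial map, and $\phi$ consists of the computable signals $J^{2j}y$, $J^{2j}\psi_0$ for $0\le j\le q$ and $\tau^i$ for $0\le i<r+2q$.

Using the regressor extension of [2] without forgetting, set
$$\dot W=\phi\phi^T,\qquad W(t_0)=0,\qquad V_t(\pi)=\kappa(\pi)^TW(t)\kappa(\pi). \tag{10}$$
Let $\hat\pi(t)$ be a minimizer of $V_t$ of least norm, or zero if there is no minimizer. The estimates are
$$\hat\theta=He^{\Gamma t}\hat\xi,\qquad \hat f=f_{\hat v},\qquad \hat x=S_1\hat Y+S_2\bar\zeta+E\hat\eta. \tag{11}$$
Under (S), no differentiator is used. Instead, $\hat Y$ is obtained by putting $\pi=\hat\pi$ in
$$y^{(i)}=\Big[\psi_i+\sum_{l=1}^ip^{i-l}g_{r-l}\Big]^T\mu+p^i[s+\beta J^rf_v],\qquad 1\le i<r. \tag{12}$$
By the chain rule, the only output derivatives on the right side have order less than $i$. Hence (12) is an explicit algebraic recursion.

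**Theorem 2.** *For finite $t\in(t_0,T]$, the zeros of $V_t$ parameterize exactly the triples compatible on $[t_0,t]$. The estimates (11) are the values at time $t$ of one such triple.*

*Proof.* The equality $V_t(\pi)=0$ means that (9) vanishes on $[t_0,t]$. The operator $\mathcal D$ is a Volterra operator of the second kind, hence injective. So $V_t(\pi)=0$ is equivalent to (8), which characterizes compatibility.

The zero set is closed and contains the true $\pi$, so $\hat\pi$ exists and belongs to it. Under (S), differentiating (8) shows that (12) holds at every zero, and therefore $\hat Y=Y$. Otherwise $\hat Y=Y$ by Theorem 1. Now (3) gives the last claim. ∎

### 4.2. Conditions for identifiability

For a compatible triple, put $\tilde\theta=\theta'-\theta=He^{\Gamma t}\tilde\xi$, $\tilde f=f'-f$ and $e=x'-x=E\tilde\eta$. By (2),
$$\alpha(y,t)\,[\,\tilde\theta^Tx+\theta'^Te\,]+Ke+\tilde f=0. \tag{13}$$
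The linearization of (13) has the same form, with $\theta'=\theta$ and $\tilde f=(\partial f_v/\partial v)\tilde v$. We call the trajectory *regular* on $I$ if this linearized identity on $I$ forces $(\tilde\xi,\tilde\eta,\tilde v)=0$. The map $\partial f_v/\partial v$ is injective precisely when the $\omega_i^2$ are distinct and nonzero and all amplitudes are nonzero. We then say that $f$ has exactly $q$ harmonics.

Let $\Sigma=\operatorname{spec}A\cup\operatorname{spec}Z$. The plant is *nonresonant* if $\Gamma$ is nonsingular and diagonalizable over $\mathbb C$, and the sets $\Sigma+\gamma$ for $\gamma\in\operatorname{spec}\Gamma\cup\{0\}$ are pairwise disjoint.

**Proposition 2.** *Let $(A,B,C)$ be minimal. In each of the following cases, $x,\theta,f$ are identifiable on every interval.*

*(a) The plant is nonresonant, $\alpha\equiv1$, the input is any fixed continuous function, and $(x(0),\xi,v)$ lies outside a null set that may depend on the input.*

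*(b) The plant is nonresonant, $r=n$, $u\equiv0$, $\alpha=\alpha(y)$ is analytic with $\alpha(0)\ne0$, and $(x(0),\xi,v)$ lies outside a null set.*

*(c) The function $\alpha\not\equiv0$ is analytic on $\mathbb R^2$, and $u$ is analytic on no interval. In addition, either $r=n$, or $\partial\alpha/\partial y\not\equiv0$ and $Z$ has no eigenvalue on the imaginary axis.*

*The trajectory is also regular on every interval, provided in case (c) that $f$ has exactly $q$ harmonics.*

Case (c) adapts a known principle. Universal inputs go back to Sussmann [14], and rough inputs are used to identify analytic equations in [15]. Cases (a) and (b) require no probing.

*Proof.* We treat (13) and its linearization together. In controller canonical coordinates, $x=(\chi,\dots,\chi^{(n-1)})^T$ and $P_A(p)\chi=u+\alpha x^T\theta+f$, where $P_A$ is the characteristic polynomial of $A$. We use two facts.

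First, $\dot e=(A-BK)e$ and $Ce=0$. By observability, $Ke\equiv0$ implies $e=0$.

Second, there are a monic polynomial $D'$ of degree $2q$ and a polynomial $R$ of lower degree such that
$$D'(p)\tilde f=-R(p)f,\qquad\text{and}\qquad R=0\ \Longrightarrow\ D'=D.$$
For (13), take for $D'$ the polynomial associated with $f'$ and put $R=D'-D$. For the linearization, take $D'=D$ and let $R$ be the variation of $D$.

*Case (a).* Let $\mathcal Z$ be the complex span of the functions $t^je^{(z+\gamma)t}$ with $j<n$, $z\in\operatorname{spec}Z$ and $\gamma\in\operatorname{spec}\Gamma\cup\{0\}$. This space is closed under differentiation and contains $Ke$ and $\theta'^Te$. We claim that, for almost all $(x(0),\xi,v)$, the family
$$e^{\gamma t}\chi^{(i)}\ \ (\gamma\in\operatorname{spec}\Gamma,\ i<n+2q),\qquad f^{(i)}\ \ (i<2q),\qquad\text{a basis of }\mathcal Z \tag{14}$$
is linearly independent, as distributions, on every open interval $I$.

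Replace $u$ by $\lambda u$ and first take $\lambda=0$, $\xi=0$. Choose distinct positive frequencies such that the points $\pm\mathrm i\omega_k$ lie outside $\Sigma$ and nonresonance persists when they are added to $\Sigma$. This excludes only finitely many hyperplanes. Let $\chi$ be a real function whose minimal annihilating polynomial is $DP_A$. Then $f=P_A(p)\chi$ has minimal annihilating polynomial $D$. We call this choice the *base point*.

At the base point, the functions $\chi^{(i)}$ with $i<n+2q$ are independent, and so are the $f^{(i)}$ with $i<2q$. The groups in (14), counting each $\gamma$ separately, have disjoint sets of exponents, because minimality separates $\operatorname{spec}A$ from $\operatorname{spec}Z$. Hence (14) is independent there.

Choose test functions supported in $I$ whose pairings with (14) have a nonzero determinant at the base point. This determinant is analytic in $(x(0),\xi,v,\lambda)$ and homogeneous in $(x(0),a,b,\lambda)$. It is nonzero for some $\lambda\ne0$, and so it is not identically zero for $\lambda=1$. Its zero set for $\lambda=1$ is therefore null. Taking the union over intervals with rational endpoints proves the claim.

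Now write $\tilde\theta^Tx=\sum_\gamma e^{\gamma t}P_\gamma(p)\chi$, where the $n$ coefficients of $P_\gamma$ form the $\gamma$-component of $\tilde\theta$. Applying $D'(p)$ to (13) gives
$$\sum_\gamma e^{\gamma t}D'(p+\gamma)P_\gamma(p)\chi-R(p)f\in\mathcal Z.$$
Independence forces every $P_\gamma$ and $R$ to vanish. Thus $\tilde\theta=0$ and $\tilde f\in\ker D(p)=\operatorname{span}\{f^{(i)}:i<2q\}$. By (13), also $\tilde f\in\mathcal Z$, so $\tilde f=0$. The remaining terms $Ke$ and $\theta^Te$ have disjoint exponents, so $Ke=0$ and $e=0$. Finally, independence of the $f^{(i)}$ implies that $f$ has exactly $q$ harmonics.

*Case (b).* Here $e=0$. By (13) and analyticity in time,
$$D(p)D'(p)\,[\,\alpha(y)\,x^THe^{\Gamma t}\tilde\xi\,]=0\qquad\text{for all }t\ge0.$$
The derivatives of the left side at $t=0$ are bilinear forms in $(D',\tilde\xi)$, with coefficients analytic in $(x(0),\xi,v)$.

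For $\alpha\equiv1$ at the base point, independence of (14) shows that these forms have no common zero with complex $D'\ne0$ of degree at most $2q$ and complex $\tilde\xi\ne0$. Select finitely many of them that span the rest there. By the main theorem of elimination theory [16], the systems of that many bilinear forms which do have such a zero constitute an algebraic set.

For the given $\alpha$, multiply $(x(0),a,b)$ at the base point by a small $\lambda\ne0$. The selected forms, divided by $\lambda\alpha(0)$, tend to those for $\alpha\equiv1$ as $\lambda\to0$. They therefore lie outside the algebraic set for small $\lambda$. The exceptional $(x(0),\xi,v)$ thus lie in a proper analytic subset, which is null. Outside it, $\tilde\xi=0$ and then $\tilde f=0$. Almost every $v$ gives exactly $q$ harmonics.

*Case (c).* Regard the left side of (13) as an analytic function $\Phi(t,x)$ of free variables, with $y=Cx$. We show that $\Phi\equiv0$.

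Otherwise, take the least $k\le n-1$ for which some nonzero analytic function $\Phi_1$ on $\mathbb R^{k+2}$ satisfies $\Phi_1(t,\chi,\dots,\chi^{(k)})=0$ on $I$. Suppose all derivatives of $\Phi_1$ in its last argument vanish along the trajectory. Fixing that argument at a suitable constant then lowers $k$, or, for $k=0$, gives a nonzero analytic function of $t$ that vanishes on $I$. Both are impossible.

Hence one of these derivatives, possibly of order zero, vanishes along the trajectory while the next does not. By the implicit function theorem, $\chi^{(k)}$ is locally an analytic function of $t$ and the lower derivatives. Then $\chi$, and with it $u$, is analytic on a subinterval, a contradiction. So $\Phi\equiv0$.

If $\tilde\theta\not\equiv0$, choose $t$ with $\tilde\theta(t)\ne0$ and $\alpha(\cdot,t)\not\equiv0$. Evaluating $\Phi$ where the bracket in (13) vanishes gives $Ke+\tilde f=0$ at this $t$. A product of two nonzero analytic functions of $x$ then vanishes identically, which is impossible. Thus $\tilde\theta=0$.

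If $r=n$, it follows that $\tilde f=0$. In the other case, differentiation of $\Phi$ in $y$ gives $\theta^Te=0$, so $Ke=-\tilde f$. The two sides have disjoint exponents, so both vanish and $e=0$. ∎

**Remark 2.** Minimizing $V_t$ is in general a nonconvex polynomial problem. In case (a) it reduces to three linear problems and the roots of $D$.

1. In (9), replace each $d_j\mu$ by a free vector $\mu_j$ with first entry $d_j$, keep $d_0=1$, and leave the polynomial part free. For any solution, differentiation and (4) give $\sum_jp^{2q-2j}[h^T(d_j\mu-\mu_j)+\beta d_jf]=0$, with the true $\mu$. All entries of $h$ except the first lie in $\mathcal Z+\operatorname{span}\{e^{\gamma t}\chi^{(i)}:i<n\}$. By independence of (14), the $d_j$ are correct.
2. Fix these $d_j$ and solve with $\mu_j=d_j\mu'$. Then $D(p)[h^T(\mu-\mu')]=0$, and (14) shows that $\mu'$ contains the correct $\xi$.
3. With $\omega$ and $\xi$ fixed, $\kappa$ is affine in the remaining unknowns.

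### 4.3. State estimation

The estimates (11) can be used alone, but their filters grow with time. An optional last step takes over at a finite time $t_1\in(t_0,T]$ and allows them, and the differentiator, to be switched off. It is a Newton-type observer in the spirit of [17].

Write (1) as $\dot X=\mathcal F(t,X)$, $y=\mathcal CX$, where $X=(x,\xi,v)$ and $u,\Omega$ are treated as known signals. Choose $t_1<t_2<\dots$ tending to infinity, and initialize $\hat X(t_1)$ from (11). On $[t_k,t_{k+1})$, integrate
$$\begin{aligned}\dot{\hat X}&=\mathcal F(t,\hat X),&\dot\Psi&=\frac{\partial\mathcal F}{\partial X}(t,\hat X)\Psi,\\ \dot U&=\Psi^T\mathcal C^T\mathcal C\Psi,&\dot Q&=\Psi^T\mathcal C^T(y-\mathcal C\hat X),\end{aligned} \tag{15}$$
starting from $\Psi=I$, $U=0$, $Q=0$. At $t_{k+1}$, add $\Psi U^+Q$ to $\hat X$, where $U^+$ is the pseudoinverse.

**Proposition 3.** *Let $y$ be measured with a continuous error of magnitude at most $\varepsilon$. Let $\alpha$ be locally Lipschitz in $y$, uniformly for bounded $t$. Take $t_0=0$, disable restarts, and minimize $V_{t_1}$ over a compact set containing the true $\pi$. If (S) fails, take a constant $N$ that bounds $|y|,\dots,|y^{(r)}|$ on $[0,t_1]$. As $\varepsilon\to0$, the following hold, with constants that depend on the trajectory.*

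*(i) Each signal identifiable on $[0,t_1]$ is estimated at $t_1$ with error $O(\varepsilon^\varsigma)$ for some $\varsigma>0$.*

*(ii) Suppose all three signals are identifiable on $[0,t_1]$, and the trajectory is regular on each $[t_k,t_{k+1}]$, $k\ge0$. Then the errors of (15) are $O(\varepsilon)$ on bounded subintervals of $[t_{k^*},\infty)$. Here $k^*=1$ under (S), and $k^*=1+\lceil\log_2(2r^2)\rceil$ otherwise.*

*Proof.* Put $\delta=\varepsilon$ under (S) and $\delta=\varepsilon^{1/(2r^2)}$ otherwise. We first show that noise changes $\phi$ by $O(\delta)$ on $[0,t_1]$. Under (S) this follows from the Lipschitz dependence of the $g_j$ on the output.

For the differentiator we use the scaling argument of [8, 9]. Solutions of (7) from the unit ball are uniformly bounded and vanish after a common time. By upper semicontinuity of solution sets [18], for some fixed positive noise level the perturbed solutions stay uniformly bounded until that time and are then back in the ball. They are therefore uniformly bounded for all time. The dilation $(t,\tilde z_i,\varepsilon)\mapsto(\lambda t,\lambda^{r-i}\tilde z_i,\lambda^r\varepsilon)$ shows that errors starting at zero remain $O(\varepsilon^{1/r})$.

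With clipping, this gives $|\hat Y-Y|\le c\min\{1,\varepsilon^{1/r}t^{-2r}\}$ on $(0,t_1]$. Splitting the integral at $t=\delta$ yields $\int_0^{t_1}|\hat Y-Y|\,dt=O(\delta)$, which gives the bound on $\phi$.

On the compact set, the noisy and noise-free values of $V_{t_1}^{1/2}$ now differ by $O(\delta)$. Hence the noise-free polynomial satisfies $V_{t_1}(\hat\pi)=O(\delta^2)$. The Łojasiewicz inequality [19] bounds the distance to the zero set of a polynomial, on a compact set, by a constant times a positive power of its absolute value. Since (11) and (12) are locally Lipschitz, (i) follows from Theorem 2.

In (ii), $f$ has exactly $q$ harmonics. The zeros of $V_{t_1}$ thus differ only by permutations of the harmonics and sign changes $(\omega_i,b_i)\mapsto(-\omega_i,-b_i)$, and are finite in number. At each zero, the derivative of $\pi\mapsto\phi^T\kappa(\pi)$ is injective. Indeed, removing $\mathcal D$ and differentiating $r$ times turns a null vector into a solution of the linearized (13). Regularity then leaves only the variation of $s$, which vanishes by (8). The distance from $\hat\pi$ to the zero set is therefore $O(\delta)$. With a suitable labeling of the harmonics, $\Delta_k=X(t_k)-\hat X(t_k)$ satisfies $\Delta_1=O(\delta)$.

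The field $\mathcal F$ is smooth in $X$, and noise changes it by $O(\varepsilon)$. On the $k$th window,
$$X-\hat X=\Psi\Delta_k+O(|\Delta_k|^2+\varepsilon),\qquad Q=U\Delta_k+O(|\Delta_k|^2+\varepsilon).$$
The matrix $U(t_{k+1})$ tends to its noise-free value. That value is positive definite, because by (2) a variation with zero output solves the linearized (13). Hence $\Delta_{k+1}=O(|\Delta_k|^2+\varepsilon)$. The exponent of $\varepsilon$ doubles at each step until it reaches one. ∎

We can now state the main result.

**Theorem 3.** *Let Assumptions 1–3 hold and let the measurements be noise-free. The observer above is finite-dimensional, is driven by $u$ and $y$ only, and needs no bounds on the unknowns. Its last start time satisfies $t_0<T$. Moreover, $t_0=0$ under (S) or if initially $\rho\ge\rho^*$.*

*(i) At every finite $t\in(t_0,T]$, the estimates (11) are exact for each of $x,\theta,f$ that is identifiable on $[t_0,t]$.*

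*(ii) Let $T=\infty$. If one of $x,\theta,f$ is identifiable on $[t_0,\infty)$, then its estimate (11) is exact after a finite time. If it is not, no estimator that uses $u,y$ on $[t_0,\infty)$ achieves this for all compatible triples.*

*(iii) Let $T=\infty$, with no assumption of identifiability. If $r=n$, then $\hat x(t)=x(t)$ for all $t>t_0$. If $Z$ is Hurwitz, then $\hat x-x$ tends to zero exponentially.*

*(iv) Let $T<\infty$ be arbitrary and take $t_1=T$. If $x,\theta,f$ are identifiable on every interval, as in each case of Proposition 2, then (15) gives all three exactly for all $t\ge T$.*

*Proof.* The statements about $t_0$ follow from Theorem 1, and (i) follows from Theorem 2.

For (ii), the subspaces $\ker W(t)$ are nonincreasing, so they are constant after a finite time. From then on, every zero of $V_t$ describes a triple compatible on all of $[t_0,\infty)$. This proves sufficiency. Conversely, two different compatible parameters or disturbances are analytic, so they differ at arbitrarily late times. Two different compatible states differ by $E\tilde\eta$, which never vanishes. An estimator receives the same data from both triples and cannot be eventually exact for both.

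For (iii), Theorem 2 and (3) give $\hat x-x=S_2e^{Z\tau}(\hat\eta-\eta)$. This term is absent if $r=n$. Otherwise the least-norm choice gives $|\hat\eta|\le|\hat\pi|\le|\pi|$, and the claim follows.

For (iv), part (i) makes the estimates exact at $T$. The first equation in (15) then reproduces the plant. Thus $Q=0$ and every correction vanishes. ∎

**Remark 3.** The cases worked out in [1] satisfy (S). There $t_0=0$, no sliding mode is used, and (ii) cannot be improved by any estimator. If (S) fails and no bound is known, the data before $t_0$ are discarded. Identifiability on every half-line is then a sufficient condition that does not refer to $t_0$.

## 5. Examples

The examples are verified analytically; no simulations are reported. In all of them $\alpha\equiv1$, $q=1$ and
$$A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

**Example 1.** Let $C=[1\ \ 0]$ and $\operatorname{spec}\Gamma=\{\pm6\mathrm i\}$, as in the simulation of [1]. The plant is minimal and nonresonant. For each input and almost all initial states, parameters and disturbances, the three signals are recovered at any prescribed time, using only the steps of Remark 2.

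**Example 2.** Keep $\Gamma$ and take $C=[-1\ \ 1]$, so the transfer function is $(p-1)/(p+1)^2$. The vector $(1,1)^T$ lies in $\ker C$ and is fixed by $A-BK$. The unknown input observer of [1] therefore has the eigenvalue $1$ for every gain. The plant is still minimal and nonresonant, and the conclusion of Example 1 holds.

**Example 3.** Let $C=[1\ \ 0]$, $\Gamma=0$, $H=I$ and $u=0$. The five regressors of [1] are filtered combinations of the four signals $y,\dot y,\ddot y,y^{(3)}$, up to decaying transients. Their excitation condition thus fails on every bounded trajectory. Take
$$\theta=(-1,-1)^T,\qquad f=\sin t+3\cos t,\qquad y=e^{-t}+e^{-2t}+\sin t.$$
A compatible triple gives a monic annihilating polynomial $(p^2+\omega'^2)P'(p)$ of $y$ of degree four. It must equal $(p^2+1)(p+1)(p+2)$, so $\omega'^2=1$ and $\theta'=\theta$. Theorem 3(i) gives exact estimates for all $t>0$.

For the same plant, the output $y=\sin t+\sin2t$ is produced both by $\theta=(-3,2)^T$, $f=3\sin t$ and by $\theta=(0,2)^T$, $f=-3\sin2t$. No estimator can separate these two, although the state is still recovered exactly by Theorem 3(iii).

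## 6. Conclusion

For the plant (1), identifiability from the data since the last restart is necessary and sufficient for finite-time reconstruction of the state, the parameters or the disturbance. This holds for any relative degree, any zeros and any continuous output factor. In the three classes of Proposition 2, identifiability is guaranteed in advance and the convergence time can be prescribed. Unknown parameter generators, noise bounds uniform in time, and efficient minimization of (10) in the general case are left open.

## References

[1] A. A. Margun, V. H. Bui, A. A. Bobtsov, D. V. Efimov, State estimation for a class of nonlinear time-varying uncertain system under multiharmonic disturbance, arXiv:2407.18987 (2024).

[2] G. Kreisselmeier, Adaptive observers with exponential rate of convergence, IEEE Transactions on Automatic Control 22 (1977) 2–8.

[3] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, D. Dochain, Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors, Automatica 129 (2021) 109635.

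[4] A. Pyrkin, A. Bobtsov, R. Ortega, A. Isidori, An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations, Automatica 147 (2023) 110677.

[5] A. Glushchenko, K. Lastochkin, Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations, arXiv:2308.10289 (2023).

[6] L. Wang, R. Ortega, A. Bobtsov, J. G. Romero, B. Yi, Identifiability implies robust, globally exponentially convergent on-line parameter estimation, International Journal of Control (2023).

[7] H. Taghavifar, B. Delgado Aguilar, Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation, arXiv:2608.30977 (2026).

[8] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, International Journal of Control 76 (2003) 924–941.

[9] A. Levant, Homogeneity approach to high-order sliding mode design, Automatica 41 (2005) 823–830.

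[10] J. Davila, L. Fridman, A. Poznyak, Observation and identification of mechanical systems via second order sliding modes, International Journal of Control 79 (2006) 1251–1262.

[11] B. Yi, L. Fang, R. Ortega, On the solvability of parameter estimation-based observers for nonlinear systems, arXiv:2603.09076 (2026).

[12] A. Isidori, Nonlinear Control Systems, 3rd ed., Springer, 1995.

[13] S. Djennoune, M. Bettayeb, U. M. Al-Saggaf, Modulating function-based fast convergent observer and output feedback control for a class of non-linear systems, IET Control Theory & Applications 13 (2019).

[14] H. J. Sussmann, Single-input observability of continuous-time systems, Mathematical Systems Theory 12 (1979) 371–393.

[15] N. Boullé, D. Halikias, S. E. Otto, A. Townsend, One-shot identification of analytic systems, arXiv:2611.30470 (2026).

[16] D. Mumford, Algebraic Geometry I: Complex Projective Varieties, Springer, 1976.

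[17] P. E. Moraal, J. W. Grizzle, Observer design for nonlinear systems with discrete-time measurements, IEEE Transactions on Automatic Control 40 (1995) 395–404.

[18] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

[19] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
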